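\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Elementary derivation of the spacing ratio distribution in the $3\times3$ orthogonal to unitary crossover ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sarkar, Kothiyal, and Kumar obtained the exact distribution of the ratio of consecutive level spacings for the $3\times3$ Gaussian ensemble interpolating between orthogonal and unitary symmetry. They started from the Pandey-Mehta eigenvalue density, which rests on an integral over the unitary group. We give a short derivation that starts from the matrix elements and needs no group integral, Pfaffian, or error function. The key observation is that, for a $3\times3$ matrix of the Gaussian unitary ensemble, shrinking the imaginary part has the same effect on the law of the spectrum as shrinking the traceless part of a $2\times2$ block. One change of variables then expresses the ratio density as the integral of a rational function over a rectangle. We recover the densities of the ratio $r$ and of $\min(r,1/r)$, and both averages, for every value of the crossover parameter. The method is specific to dimension three.
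\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory describes the spectral fluctuations of a large variety of quantum chaotic systems~\cite{BGS}. Systems with time-reversal symmetry are commonly modeled by the Gaussian orthogonal ensemble (GOE), and those without it by the Gaussian unitary ensemble (GUE). When the symmetry is only partly broken, the standard model is the crossover ensemble of Pandey and Mehta~\cite{PM,MP}.

A convenient probe of these fluctuations is the ratio $r$ of two consecutive level spacings, or its folded version $\tilde r=\min(r,1/r)$ introduced by Oganesyan and Huse~\cite{OH}, since neither requires unfolding. Atas {\it et al.} computed their distributions for $3\times3$ matrices of the invariant Gaussian ensembles~\cite{ABGR}. Sarkar, Kothiyal, and Kumar extended these results to the GOE-GUE crossover, and gave closed forms for the two densities and the two averages~\cite{SKK}. Their work is reviewed in Ref.~\cite{Forrester}.

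Most of the difficulty in Ref.~\cite{SKK} lies in its starting point, the joint eigenvalue density of Pandey and Mehta. The original derivation of that density uses the Harish-Chandra-Itzykson-Zuber integral~\cite{HC,IZ}, followed by an integration over the GOE eigenvalues that produces a Pfaffian of error functions. Kanazawa later gave another route, in which a different unitary integral is evaluated by means of the heat equation, a saddle point analysis, and group volumes~\cite{Kanazawa}. Both methods apply in every dimension. With either of them, the ratio density still requires the integration of error functions against a Gaussian weight.

In dimension three all of this can be avoided. The imaginary part of a $3\times3$ Hermitian matrix is a vector in $\mathbb R^3$, and so is the traceless part of its upper $2\times2$ block. In the GUE both vectors are isotropic, even when the spectrum is fixed, and they have one component in common. They can therefore be exchanged. This replaces the crossover ensemble by a bordered matrix whose eigenvalue density follows from one Jacobian.

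We have not found this exchange in the literature, but its ingredients are classical. That a rotation-invariant law is determined by one component is the simplest case of the derivative principle~\cite{Heckman,CDKW}. The Jacobian for bordered matrices is familiar from the study of GUE minors~\cite{Baryshnikov,FR,FN}. A different $3\times3$ model, with a $2\times2$ block coupled to a third level, was used for spacing ratios in Ref.~\cite{TKS}. The angle with which we compute the averages comes from Vi\`ete's solution of the cubic and has been applied to spacing ratios in Ref.~\cite{DF}. None of these results is assumed below.

In this paper, we prove the exact $3\times3$ results of Ref.~\cite{SKK}: the density of $r$ in Eq.~\eqref{pr}, that of $\tilde r$ in Eq.~\eqref{prt}, and the averages in Eqs.~\eqref{avr} and~\eqref{avrt}. They hold for crossover parameter $0<\alpha<1$, and as limits at $\alpha=0$ and $1$. The application to large spectra, which is supported numerically in Ref.~\cite{SKK}, is not addressed here.

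Section~\ref{model} introduces the two matrix models and shows that their spectra have the same law. Section~\ref{dist} completes the derivation of the ratio distribution. The averages, which are stated in Ref.~\cite{SKK} without the intermediate steps, are worked out in Sec.~\ref{avg}. Section~\ref{summary} contains a summary.

\section{Two matrix models for the GOE-GUE crossover}
\label{model}

The crossover ensemble consists of the $3\times3$ matrices
\begin{equation}
\label{H}
H=\sqrt{1-\alpha^2}\,H_1+\alpha H_2,\qquad 0\le\alpha\le1,
\end{equation}
where $H_1$ (real symmetric) and $H_2$ (complex Hermitian) are independent, with densities proportional to $\exp[-\tr H_\beta^2/(4v^2)]$. For eigenvalues $x_1<x_2<x_3$, the ratio is $r=(x_3-x_2)/(x_2-x_1)$. It does not depend on the scale, so we set $v=1$. The nine real coordinates of $H$ are then independent centered Gaussians. The diagonal entries have variance $2$, and the real and imaginary parts of the off-diagonal entries have variances $1$ and $\alpha^2$. Until the GOE limit is taken we assume $\alpha>0$, and we write
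\begin{equation}
c=\sqrt{1-\alpha^2},\qquad k=\frac c\alpha,\qquad b=\frac{k}{\sqrt8}.
\end{equation}

To a Hermitian matrix $X$ we attach the two vectors
\begin{equation}
\bm w=\big(\im X_{23},\ \im X_{31},\ \im X_{12}\big),\qquad
\bm u=\big(\tfrac12(X_{11}-X_{22}),\ \re X_{12},\ \im X_{12}\big).
\end{equation}
The first is the axial vector of the antisymmetric matrix $\im X$. The second describes the upper $2\times2$ block, which equals $m+u_1\sigma_z+u_2\sigma_x-u_3\sigma_y$ in terms of the Pauli matrices, with $m=\frac12(X_{11}+X_{22})$.

Let $X$ be drawn from the GUE, that is, from Eq.~\eqref{H} with $\alpha=1$. Each of $\bm w$ and $\bm u$ is then a standard Gaussian vector, independent of its six complementary coordinates. The ensemble $H$ is obtained from $X$ by the replacement $\bm w\to\alpha\bm w$. We define a second ensemble $K$ by the replacement $\bm u\to\alpha\bm u$, leaving $m$ and the third row and column unchanged. Since $\alpha^{-2}=1+k^2$, the densities of $H$ and $K$ relative to the GUE are
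\begin{equation}
\label{weights}
\alpha^{-3}e^{-k^2|\bm w|^2/2}\qquad\text{and}\qquad\alpha^{-3}e^{-k^2|\bm u|^2/2}.
\end{equation}

Conjugating $X$ by $O\in SO(3)$ sends $\bm w$ to $O\bm w$. Conjugating it by $\mathrm{diag}(V,1)$ with $V\in SU(2)$ rotates $\bm u$, and every rotation arises in this way. Both operations preserve the eigenvalues and the GUE measure. Let $F$ be a bounded measurable function of the eigenvalues, and let $\bm\xi\in\mathbb R^3$. Rotating $\bm\xi$ onto the third axis, and noting that $w_3=u_3=\im X_{12}$, we get
\begin{equation}
\label{swap}
\big\langle F\,e^{i\bm\xi\cdot\bm w}\big\rangle_{\rm GUE}
=\big\langle F\,e^{i|\bm\xi|\im X_{12}}\big\rangle_{\rm GUE}
=\big\langle F\,e^{i\bm\xi\cdot\bm u}\big\rangle_{\rm GUE}.
\end{equation}
Now average over a centered Gaussian $\bm\xi$ with independent components of variance $k^2$, and multiply by $\alpha^{-3}$. The exponentials on the left and right become the two weights in Eq.~\eqref{weights}. Hence {\it the eigenvalues of $H$ and of $K$ have the same joint distribution}.

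\section{Exact ratio distribution for $3$-dimensional matrices}
\label{dist}

We diagonalize the upper block of $K$ by a $2\times2$ unitary matrix. The column $(K_{13},K_{23})^T$ is independent of the block and has a unitarily invariant law, so it retains both properties. Thus $K$ is unitarily equivalent to
\begin{equation}
\begin{pmatrix}\mu_1&0&\eta_1\\0&\mu_2&\eta_2\\ \eta_1^*&\eta_2^*&h\end{pmatrix},
\qquad \mu_1=m-\frac s2,\quad \mu_2=m+\frac s2,
\end{equation}
where $s/(2\alpha)$ is the length of a standard Gaussian vector in $\mathbb R^3$. The variables $m,h\in\mathbb R$ and $s,\ q_1=|\eta_1|^2,\ q_2=|\eta_2|^2>0$ are independent, with joint density
\begin{equation}
\label{five}
\frac{e^{-m^2/2}}{\sqrt{2\pi}}\cdot\frac{e^{-h^2/4}}{2\sqrt\pi}\cdot
\frac{s^2e^{-s^2/(8\alpha^2)}}{4\sqrt{2\pi}\,\alpha^3}\cdot\frac{e^{-(q_1+q_2)/2}}{4}
=\frac{s^2}{64\pi^{3/2}\alpha^3}\,e^{-\frac14\tr K^2-b^2s^2}.
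\end{equation}
Here we used $\tr K^2=2m^2+\frac12s^2+h^2+2(q_1+q_2)$.

For fixed $\mu_1<\mu_2$, we trade $(h,q_1,q_2)$ for the roots of the characteristic polynomial
\begin{equation}
\chi(E)=(E-h)(E-\mu_1)(E-\mu_2)-q_1(E-\mu_2)-q_2(E-\mu_1).
\end{equation}
Its three nonleading coefficients are affine in $(h,q_1,q_2)$. Up to sign, the linear part has as rows the coefficients of $(E-\mu_1)(E-\mu_2)$, $E-\mu_2$, and $E-\mu_1$, so its determinant has modulus $s$. In particular, every real monic cubic arises from exactly one real triple. As $\chi(\mu_1)=sq_1$ and $\chi(\mu_2)=-sq_2$, the conditions $q_1,q_2>0$ say precisely that the roots are real and satisfy
\begin{equation}
\label{interlace}
x_1<\mu_1<x_2<\mu_2<x_3.
\end{equation}
The map from the roots to the coefficients has Jacobian of modulus $\Delta=(x_2-x_1)(x_3-x_2)(x_3-x_1)$. Therefore $dh\,dq_1dq_2=(\Delta/s)\,dx_1dx_2dx_3$, while $dm\,ds=d\mu_1d\mu_2$. By Eq.~\eqref{five}, the joint density of $(x_1,x_2,x_3,\mu_1,\mu_2)$ on the region~\eqref{interlace} is
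\begin{equation}
\label{joint}
\frac{\Delta\,s}{64\pi^{3/2}\alpha^3}\,e^{-\frac14(x_1^2+x_2^2+x_3^2)-b^2s^2},\qquad s=\mu_2-\mu_1.
\end{equation}

Next, we measure all distances in units of the first spacing $x=x_2-x_1$:
\begin{equation}
x_3-x_2=rx,\qquad x_2-\mu_1=t_1x,\qquad \mu_2-x_2=t_2x.
\end{equation}
The region~\eqref{interlace} becomes the rectangle $0<t_1<1$, $0<t_2<r$, with $x>0$ and with the mean $\bar x$ of the three eigenvalues unrestricted. The volume element is $x^3\,d\bar x\,dx\,dr\,dt_1dt_2$. Moreover, $\Delta\,s=r(r+1)(t_1+t_2)x^4$ and
\begin{equation}
\frac14\sum_ix_i^2=\frac34\bar x^2+a^2x^2,\qquad a=\sqrt{\frac{r^2+r+1}{6}}.
\end{equation}
Using $\int_{\mathbb R}e^{-3\bar x^2/4}d\bar x=2\sqrt{\pi/3}$ and $\int_0^\infty x^7e^{-\gamma x^2}dx=3/\gamma^4$, we find the density of $r$ for $0<\alpha\le1$:
\begin{equation}
\label{rect}
p(r)=\frac{\sqrt3\,r(r+1)}{32\pi\alpha^3}\int_0^1\!dt_1\int_0^r\!dt_2\,
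\frac{t_1+t_2}{[a^2+b^2(t_1+t_2)^2]^4}.
\end{equation}

The integrand depends only on $t_1+t_2$, so the integral is an alternating sum of a second antiderivative over the corners of the rectangle. Define the odd function
\begin{equation}
G(z)=\int_0^z\frac{8\,dt}{(1+t^2)^3}=3\arctan z+\frac{z(5+3z^2)}{(1+z^2)^2}.
\end{equation}
For $\alpha<1$, the integrand equals $-G''\big(b(t_1+t_2)/a\big)/(48a^7b)$. Since $G(0)=0$ and $\alpha^3b^3=c^3/(16\sqrt2)$, we arrive at
\begin{equation}
\label{pr}
\boxed{\;p(r)=\frac{r(r+1)}{16\sqrt6\,\pi(1-\alpha^2)^{3/2}a^5}
\left[G\Big(\frac ba\Big)+G\Big(\frac{br}a\Big)-G\Big(\frac{b(r+1)}a\Big)\right]\;}
\end{equation}
for all $r>0$ and $0<\alpha<1$. This is the main result of Ref.~\cite{SKK}, Eq.~(14) there, whose function $g(a,\zeta)$ is $a^{-5}G(\zeta/a)$.

Equation~(16) of that paper is the same formula with the three arctangents merged. For $\rho=b/a$ we have
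\[
(1+i\rho)(1+i\rho r)\big(1-i\rho(r+1)\big)=1+\rho^2(r^2+r+1)+i\rho^3r(r+1).
\]
The real part is always positive, so taking arguments continuously from $\rho=0$ gives
\begin{equation}
\label{merge}
\arctan\rho+\arctan(\rho r)-\arctan\big(\rho(r+1)\big)=\arctan\frac{b^3r(r+1)}{a^3+ab^2(r^2+r+1)}.
\end{equation}

The invariant cases of Ref.~\cite{ABGR} follow at once. Setting $b=0$ in Eq.~\eqref{rect}, and letting $b\to\infty$ in Eq.~\eqref{pr} with $G(\infty)=3\pi/2$, we obtain
\begin{equation}
p_{\rm GUE}(r)=\frac{81\sqrt3}{4\pi}\frac{r^2(r+1)^2}{(r^2+r+1)^4},\qquad
p_{\rm GOE}(r)=\frac{27}{8}\frac{r(r+1)}{(r^2+r+1)^{5/2}}.
\end{equation}
The same two equations give $p\le\alpha^{-3}p_{\rm GUE}$ and $p\le2c^{-3}p_{\rm GOE}$, so limits at both ends may be taken inside $\int p\,dr$ and $\int rp\,dr$. The limit $p_{\rm GOE}$ is indeed the density at $\alpha=0$, because $H$ is continuous in $\alpha$ and $H_1$ almost surely has distinct eigenvalues.

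Finally, $H\to-H$ preserves the ensemble and exchanges $r$ with $1/r$. The density of $\tilde r$ is therefore
\begin{equation}
\label{prt}
\tilde p(\tilde r)=2p(\tilde r),\qquad 0<\tilde r<1.
\end{equation}

\section{Exact averages of $r$ and $\tilde r$}
\label{avg}

Both averages come from a single antiderivative. Let $0<\alpha<1$, and put $r=\sin\theta/S$ with $S=\sin(\pi/3-\theta)$ and $0<\theta<\pi/3$. Then
\[
r+1=\frac{\sin(\theta+\pi/3)}{S},\qquad r(r+1)=\frac{\sin3\theta}{4S^3},\qquad a=\frac1{\sqrt8\,S},\qquad dr=\frac{\sqrt3}{2S^2}\,d\theta,
\]
and Eq.~\eqref{pr} takes the symmetric form
\begin{equation}
p(r)\,dr=\frac{\sin3\theta}{\pi c^3}\sum_{j=-1}^{1}G(k\sin\phi_j)\,d\theta,\qquad \phi_j=\theta+\frac{2\pi j}3.
\end{equation}
Also $r\sin3\theta=4\sin^2\theta\,\sin(\theta+\pi/3)$, which rearranges to $(r+\frac12)\sin3\theta=\sqrt3\,[\sin(\theta+\pi/6)-\frac12\cos3\theta]$. As $r=1$ corresponds to $\theta=\pi/6$, we have
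\begin{equation}
\label{viaM}
\langle r\rangle+\frac12=\frac{\sqrt3}{\pi c^3}\Big[M\Big(\frac\pi3\Big)-M(0)\Big],\qquad
\langle\tilde r\rangle+\frac12=\frac{2\sqrt3}{\pi c^3}\Big[M\Big(\frac\pi6\Big)-M(0)\Big],
\end{equation}
where $M$ is any antiderivative of $[\sin(\theta+\pi/6)-\frac12\cos3\theta]\sum_jG(k\sin\phi_j)$.

To find $M$, write $T=\arctan(k\sin\phi)$ and $D=1+k^2\sin^2\phi$. Let $\psi(\phi)$ be the continuous odd branch of $\arctan(\alpha^{-1}\tan\phi)$, so that $\psi'=1/(\alpha D)$. With $G=G(k\sin\phi)=3T+k\sin\phi\,(3D+2)/D^2$, we have
\begin{align}
\int G\cos\phi\,d\phi&=3T\sin\phi-\frac1{kD},\nonumber\\
\int G\sin\phi\,d\phi&=-3T\cos\phi+c(3+\alpha^2)\psi-\frac{c\alpha\sin\phi\cos\phi}{D},\label{prim}\\
\int G\cos3\phi\,d\phi&=T\sin3\phi-\frac{4\sin^2\phi}{k}-\frac{k^2+4}{k^3D}.\nonumber
\end{align}
Each line is verified by differentiation, the second with the help of $(\sin\phi\cos\phi/D)'=(2\cos^2\phi-D)/D^2$.

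In the $j$th term of $M'$ we use $\cos3\theta=\cos3\phi_j$ and the appropriate one of
\[
\sin\Big(\theta+\frac\pi6\Big)=\frac{\cos\phi_0+\sqrt3\sin\phi_0}2=\frac{\cos\phi_{-1}-\sqrt3\sin\phi_{-1}}2=-\cos\phi_1.
\]
On summing over $j$, the constant $\sum_j\sin^2\phi_j=3/2$ can be dropped. By Eq.~\eqref{merge}, the three functions $T$ add up to $\arctan(\kappa\sin3\theta)$, where $\kappa=c^3/[\alpha(3+\alpha^2)]$. This leaves
\begin{equation}
M(\theta)=-L(\theta)+\frac{\sqrt3}{2}c(3+\alpha^2)\Psi(\theta)+\frac{\alpha^3}{c^3}R(\theta),
\end{equation}
where, with $n_j=\alpha^2+c^2\sin^2\phi_j$,
\begin{align*}
L(\theta)&=\big[3\cos(\theta+\pi/6)+\tfrac12\sin3\theta\big]\arctan(\kappa\sin3\theta),\\
\Psi(\theta)&=\psi(\theta)+\psi(2\pi/3-\theta),\\
R(\theta)&=\frac{8\alpha^2-\sqrt3c^4\sin2\phi_0}{4n_0}+\frac{8\alpha^2+\sqrt3c^4\sin2\phi_{-1}}{4n_{-1}}+\frac{3+\alpha^2}{2n_1}.
\end{align*}
In terms of $A=\arctan(\alpha/\sqrt3)$ and $B=\arctan(\sqrt3\,\alpha)$, the required values are
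\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
\theta&L&\Psi&R\\\hline
0&0&\ \pi/2+A\ &\frac32(3+\alpha^2)\\
\ \pi/6\ &\ 2\arctan\kappa\ &\pi-B&\frac32(3+\alpha^2)\\
\pi/3&0&\pi-2A&\ \frac32(3+\alpha^2)+9c^6/[2\alpha^2(3+\alpha^2)]\
\end{array}
\]
Substitution in Eq.~\eqref{viaM} gives, for $0<\alpha<1$,
\begin{align}
\langle r\rangle&=-\frac12+\frac{9\sqrt3\,\alpha}{2\pi(3+\alpha^2)}+\frac{3(3+\alpha^2)}{2\pi(1-\alpha^2)}\Big(\frac\pi2-3A\Big),\label{avr}\\
\langle\tilde r\rangle&=-\frac12+\frac{3(3+\alpha^2)}{\pi(1-\alpha^2)}\Big(\frac\pi2-A-B\Big)
-\frac{4\sqrt3}{\pi(1-\alpha^2)^{3/2}}\arctan\frac{(1-\alpha^2)^{3/2}}{\alpha(3+\alpha^2)}.\label{avrt}
\end{align}
These are shorter forms of Eqs.~(21) and~(22) of Ref.~\cite{SKK}. To compare them, insert
\[
\arctan\frac{3-\alpha^2}{2\sqrt3\,\alpha}=\frac\pi2-2A,\qquad
\arctan\frac{\sqrt3(1+\alpha^2)}{2\alpha}=\frac\pi2+A-B
\]
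in the expressions given there. The limit $\alpha\to0$ yields the GOE values $\langle r\rangle=7/4$ and $\langle\tilde r\rangle=4-2\sqrt3$. The limit $\alpha\to1$ yields the GUE values $27\sqrt3/(8\pi)-1/2$ and $2\sqrt3/\pi-1/2$.

\section{Summary and Outlook}
\label{summary}

We have derived the distributions and averages of $r$ and $\tilde r$ for the $3\times3$ GOE-GUE crossover directly from the Gaussian matrix elements. The one-line identity~\eqref{swap} takes the place of the unitary group integral. After it, the ratio density needs only the Jacobian of a cubic and the integral of a rational function. The three terms of the final formula come from the three nonzero corners of the interlacing rectangle.

The Pandey-Mehta density for three levels is a by-product. Since $se^{-b^2s^2}$ is proportional to the second derivative of $\operatorname{erf}(bs)$ for $0<\alpha<1$, integrating Eq.~\eqref{joint} over $\mu_1$ and $\mu_2$ produces its three error functions from the same corners.

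The argument relies on the fact that every real antisymmetric $3\times3$ matrix can be rotated into a single $2\times2$ block. This fails in higher dimensions, where the methods of Refs.~\cite{PM,MP,Kanazawa} remain available. It would be interesting to know whether a similar exchange simplifies other small crossover models, such as the symplectic to unitary one.

\end{document}
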